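# Exact Blind Over-the-Air Aggregation under Rayleigh Fading Saves at Most One Antenna, and Sometimes Saves One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated edge learning in which $K$ edge devices deliver the exact sum of independent, uniform $q$-ary gradients over an i.i.d. Rayleigh block-fading channel. The devices have neither channel knowledge nor feedback. The edge server has $N_r$ antennas and knows the channel. We prove that any code that delivers the sum to $N_r$ antennas delivers each individual gradient to $N_r+1$ antennas, with at most twice the error probability. This determines the computation capacity within a factor $1+1/N_r$, and the required number of antennas to within one, for every $K$, $q$, signal-to-noise ratio (SNR), and coherence length. We then prove that the additional antenna cannot be removed from the bound. For $N_r=1$, coherence length at least two, and $q$ and the total SNR above absolute constants, a cyclotomic code computes the sum strictly faster than any scheme that decodes all gradients. Finally, for independent Gaussian gradients at a fixed total SNR and a fixed number of channel uses per coordinate, we determine the optimal mean squared error within a constant factor, for large dimension and all sufficiently large $K$.

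## I. Introduction

In federated edge learning (FEEL), an edge server (ES) trains a model from gradients computed by many edge devices. The ES needs only their sum. Over-the-air computation (OAC) lets the multiple access channel (MAC) form this sum, which can be much cheaper than collecting the gradients one by one.

The usual way to align the signals is channel inversion, which requires channel state information (CSI) at the devices. Blind schemes remove this requirement and use an antenna array at the ES instead. Razavikia, da Silva, and Fischione [1] gave a digital blind scheme based on $q$-QAM, together with a sufficient number of antennas that contains the factor $K^2\ln K$.

Their work raises two questions. How many antennas does blind aggregation need if arbitrary codes are allowed? Since a large array can also separate the devices, is computing the sum ever easier than decoding everything? We answer the first question to within one antenna, and the second in the affirmative.

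### A. Literature Review

Blind aggregation with an antenna array was studied for analog transmission in [2] and for QAM in [1]. The survey [3] reports the $K^2\ln K$ requirement. Recent designs without transmitter phase knowledge use shared codebooks [4], energy detection [5], or lattices with receiver CSI [6]. These works analyze particular schemes.

The advantage of structured codes for sums goes back to Körner and Marton [7] and to Nazer and Gastpar [8]. The fading results of [9] and the alignment scheme of [10] use transmitter CSI. With receiver CSI only, [11] decodes integer combinations in order to reach the ordinary MAC capacity region.

The closest converse technique is the aligned image set bound of Davoodi and Jafar [12]. Chan and Jafar [13] used it to show that structured codes lose their generalized degrees-of-freedom advantage in a secrecy problem when transmitter CSI has finite precision. These are high-SNR statements about other networks. For our problem, the only published converse we know is the cut-set bound, which does not decrease with $K$. We also know of no published rate above that of decoding all messages.

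### B. Our Contribution

All results concern i.i.d. Rayleigh block fading, independent gradients, and devices without CSI or feedback. The converses hold for any receiver CSI, including the summed channel used in [1]. The achievable rates for exact aggregation use full receiver CSI.

- **Computation capacity:** It lies between the per-device capacities of the ordinary MAC with $N_r$ and with $N_r+1$ antennas (Theorem 1). The ratio of these bounds tends to one as the array grows, uniformly in all other parameters.
- **A strict gain:** With one antenna, coherence length at least two, and large enough $q$ and total SNR, decoding all gradients is suboptimal for every $K\ge2$ (Theorem 2). The gain we prove is small, and we do not evaluate the constants.
- **Required number of antennas:** Computing the sum saves either zero antennas or one, and both cases occur (Corollary 1).
- **Mean squared error (MSE):** For Gaussian gradients and enough devices, no code improves on separate compression by more than a factor determined by the bandwidth and the total SNR (Theorem 3). No absolute constant can replace this factor (Proposition 3).

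Several ingredients are known. Nulling an interferer leaves a Rayleigh channel with one antenna fewer [14], and isolating a record by subtracting two sums is a classical database attack [15]. Number-field constellations for fading appear in [16]. A logarithmically divergent collision sum, like the one in Lemma 4, occurs in [12]. Our inner code attains the computation rate of [17], [18], which we rederive by the binning method of [19]. The new steps are the emulation argument of Proposition 1 and the constellation of Proposition 2.

### C. Organization of the Paper

Section II gives the model. Section III describes the decoder behind the converse and the encoder behind the gain. Section IV states the main results, and Section V concludes. The proofs are in the Appendix.

### D. Notations

Logarithms are natural, $[K]=\{1,\dots,K\}$, and $h_2$ is the binary entropy function. A $\mathcal{CN}(0,1)$ variable is circularly symmetric with total variance one. The standard normal density and tail function are $\phi$ and $Q$.

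## II. System Model

### A. Learning Model

Consider one communication round with $K\ge2$ devices. Device $k$ holds a quantized gradient $\boldsymbol g_k\in\{0,\dots,q-1\}^d$, where $q\ge2$. The ES needs the integer sum
$$\boldsymbol S=\sum_{k=1}^K\boldsymbol g_k .$$
The gradients are independent and uniform, except in Section IV-C, where they are Gaussian. A converse for uniform gradients also applies to any scheme that must work for all gradient values.

### B. Communication Model

In channel use $t\in[n]$, the ES receives
$$\boldsymbol y_t=\sum_{k=1}^K\boldsymbol h_{k,t}x_{k,t}+\boldsymbol z_t\in\mathbb C^{N_r}. \tag{1}$$
The noise vectors are i.i.d. $\mathcal{CN}(\boldsymbol 0,\boldsymbol I)$. The channel vectors are $\mathcal{CN}(\boldsymbol 0,\boldsymbol I)$, constant over blocks of $T\ge1$ uses, and independent across blocks and devices. The ES knows them.

The codeword $\boldsymbol x_k$ is any function of $\boldsymbol g_k$, independent private randomness, and randomness $\Omega$ shared by all parties. It satisfies $\mathbb E\|\boldsymbol x_k\|^2\le nP$, where $P>0$. The gradients, the coding randomness, the channel, and the noise are mutually independent. We call $KP$ the total SNR.

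The rate of a code is $(d\ln q)/n$. The *computation capacity* $R_q(N_r)$ is the supremum of the rates at which the ES can produce $\hat{\boldsymbol S}$ with $\Pr(\hat{\boldsymbol S}\ne\boldsymbol S)\to0$ as $n\to\infty$.

For an $m\times K$ matrix $\boldsymbol H$ with i.i.d. $\mathcal{CN}(0,1)$ entries, let
$$C(m)=C(m;P)=\mathbb E\ln\det(\boldsymbol I+P\boldsymbol H\boldsymbol H^{\mathsf H}),\qquad C(0)=0 .$$
The supremum of the common rates at which $m$ antennas can decode all $K$ messages is $C(m)/K$ [20, Ch. 10].

## III. Decoding and Encoding

### A. A Decoder That Emulates Devices

Fix a code designed for $N_r$ antennas, and let the same codewords reach an ES with more antennas. This ES can null some devices and replace them with devices that it simulates. The original decoder cannot detect the replacement.

**Proposition 1.** *Let the gradients be independent, with any known distributions, and let $1\le m<K$. For every $\mathcal A\subset[K]$ of size $m$, an ES with $N_r+m$ antennas can form an estimate of $\sum_{k\notin\mathcal A}\boldsymbol g_k$ whose error has the same distribution as $\hat{\boldsymbol S}-\boldsymbol S$. In particular, with $N_r+1$ antennas it recovers each $\boldsymbol g_k$ with error probability at most $2\Pr(\hat{\boldsymbol S}\ne\boldsymbol S)$. The same bound holds coordinate by coordinate.*

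*Proof.* See Appendix A. ∎

### B. A Constellation Whose Ambiguity Preserves the Sum

Now consider two devices, one antenna, and $T\ge2$. Let $\zeta=e^{2\pi i/11}$, and let $\sigma$ be the automorphism of $\mathbb Q(\zeta)$ with $\sigma(\zeta)=\zeta^2$. Since $2$ is a primitive root modulo $11$, the fixed field of $\sigma$ is $\mathbb Q$, and $\sigma^5$ is complex conjugation. The norm of a nonzero algebraic integer is a nonzero integer, so
$$\prod_{j=0}^4|\sigma^j(\kappa)|^2\ge1\qquad\text{for all nonzero }\kappa\in\mathbb Z[\zeta]. \tag{2}$$

For an even integer $M$, define
$$\mathcal B=\Big\{\sum_{i=0}^9u_i\zeta^i:\ u_i\in\{0,\dots,M-1\}\Big\},\qquad J=|\mathcal B|=M^{10}.$$
Write $u^{(j)}=\sigma^j(u)/(10M)$. Then $|u^{(j)}|\le1$ on $\mathcal B-\mathcal B$, which contains $\mathcal B$. The modulation occupies three fading blocks:
$$f_1(u)=(u^{(1)},u^{(2)}),\qquad f_2(u)=(u^{(3)},u^{(4)}),\qquad f_3(u)=100\,e^{u^{(0)}/100}.$$

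The devices hold independent uniform symbols $u,v\in\mathcal B$. For a power parameter $s>0$, the ES observes
$$\boldsymbol y_i=\sqrt s\,\big(h_{1,i}f_i(u)+h_{2,i}f_i(v)\big)+\boldsymbol z_i,\qquad i=1,2,3. \tag{3}$$
The equivocation $H(u,v\mid\boldsymbol y,\boldsymbol h)$ is the sum of
$$E_{\rm sum}=H(u+v\mid\boldsymbol y,\boldsymbol h)\quad\text{and}\quad E_{\rm res}=H(u,v\mid u+v,\boldsymbol y,\boldsymbol h).$$
Decoding both symbols costs a total redundancy of $E_{\rm sum}+E_{\rm res}$. A common linear code for the sum costs each device $E_{\rm sum}$. Computing is therefore cheaper if $E_{\rm res}>E_{\rm sum}$.

**Proposition 2.** *There exist $M$ and $s$ for which $E_{\rm res}>E_{\rm sum}$.*

*Proof.* See Appendix B. ∎

**Remark 1.** The first two blocks suppress every confusion except $(u,v)\to(u+a\kappa,v+b\kappa)$ with integers $a,b$. The confusions in the directions $(1,0)$, $(0,1)$, and $(1,1)$ change the sum. However, those in one direction occur on a common fading event, where they cost only the logarithm of their number. The exponential in $f_3$ makes the harmless confusions, in direction $(1,-1)$, occur on different fading events, so their costs add.

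## IV. Theoretical Analysis

### A. Computation Capacity

**Theorem 1.** *In the model of Section II, for all $K$, $q$, $N_r$, $T$, and $P$,*
$$\frac{C(N_r)}K\ \le\ R_q(N_r)\ \le\ \frac{C(N_r+1)}K\ \le\ \Big(1+\frac1{N_r}\Big)\frac{C(N_r)}K. \tag{4}$$
*Moreover, a code of any length for which the expected fraction of wrong coordinates of $\hat{\boldsymbol S}$ is at most $\epsilon\le1/4$ satisfies*
$$Kd\,\big[(1-2\epsilon)\ln q-h_2(2\epsilon)\big]\le nC(N_r+1). \tag{5}$$

*Proof.* See Appendix F. ∎

One might expect the first inequality in (4) to be an equality. In general it is not.

**Theorem 2.** *There are absolute constants $c>0$, $q_0$, and $\rho_0$ such that, for all $K\ge2$, $T\ge2$, $q\ge q_0$, and $KP\ge\rho_0$,*
$$R_q(1)\ge\frac{C(1)+c}{K}.$$

*Proof.* See Appendix G. ∎

Since $C(1)\le\ln(1+KP)$, the relative gain at a fixed total SNR stays bounded away from zero as $K$ grows.

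### B. Number of Antennas

For $R>0$, let $N_{\rm all}$ be the least $m\ge1$ with $C(m)/K>R$. Let $N_{\rm sum}$ be the least $m\ge1$ with $R_q(m)>R$.

**Corollary 1.** *In the model of Section II,*
$$N_{\rm all}-1\le N_{\rm sum}\le N_{\rm all},$$
*and each bound is attained for some parameters. For fixed $P$ and $R$, both numbers equal $(1+o(1))KR/\ln K$ as $K\to\infty$.*

*Proof.* The bounds follow from (4). If $R<C(1)/K$, both numbers equal one. Under the conditions of Theorem 2, a rate with $C(1)<KR<C(1)+c$ gives $N_{\rm sum}=1$ and $N_{\rm all}=2$. Finally, Lemma 1 in Appendix A gives $C(m)=m(\ln K+O(1))$ uniformly for $m\le K/2$. ∎

One $q$-QAM symbol per coordinate, as in [1], corresponds to $R=\ln q$.

### C. MSE Analysis

Let the gradients now be independent $\mathcal N(\boldsymbol 0,\boldsymbol I_d)$ vectors. Define
$$D=\frac{\mathbb E\|\hat{\boldsymbol S}-\boldsymbol S\|^2}{Kd},\qquad D_{\rm sep}=\exp\Big(-\frac{2nC(N_r)}{Kd}\Big),\qquad\lambda=\frac nd\ln(1+KP).$$
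Compressing each gradient with a Gaussian rate-distortion code and decoding all descriptions approaches $D_{\rm sep}$ as $d\to\infty$ with $n/d$ fixed.

**Theorem 3.** *For these gradients, every code and every integer $1\le m<K$ satisfy*
$$D\ge\frac{m(K-m)}{K(K-1)}\exp\Big(-\frac{2nC(N_r+m)}{Kd}\Big). \tag{6}$$
*In particular, if $K\ge2(1+\lambda)$, then $D\ge D_{\rm sep}/(22(1+\lambda))$.*

*Proof.* See Appendix H. ∎

Some dependence on $\lambda$ is necessary. We show this by combining energy detection [5] with a spherical-cap encoder similar to that of [21].

**Proposition 3.** *Let $T=1$, $KP\ge1$, $K>2N_r$, $\theta=Q^{-1}(N_r/K)$, and $\beta>0$. For Gaussian gradients, there are codes with $n=\lceil\beta d\rceil$ and*
$$\limsup_{d\to\infty}D\le\frac{6K}{\beta N_r\theta^2}.$$

*Proof.* See Appendix I. ∎

Take $KP=1$ and $\beta=K/(N_r\theta)$, and let $K/N_r\to\infty$. The bound is then $6/\theta\to0$, while the limiting value of $D_{\rm sep}$ is at least $4^{-1/\theta}\to1$.

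## V. Conclusion

For independent uniform gradients, i.i.d. Rayleigh fading, and full receiver CSI, exact blind aggregation needs the array that decodes every gradient, less at most one antenna. Decoding everything is thus asymptotically optimal for large arrays. It can nevertheless be strictly beaten with a single antenna. We have not determined whether a strict gain exists for $T=1$, for $N_r\ge2$, or for small $q$. The exact capacity within the interval (4) also remains open.

## Appendix

### A. Proof of Proposition 1 and a Capacity Lemma

In each block, choose an $(N_r+m)\times N_r$ matrix $\boldsymbol U$ with orthonormal columns orthogonal to all $\boldsymbol h_k$, $k\in\mathcal A$. Choose it as a measurable function of these vectors only. Then
$$\boldsymbol U^{\mathsf H}\boldsymbol y_t=\sum_{k\notin\mathcal A}(\boldsymbol U^{\mathsf H}\boldsymbol h_k)x_{k,t}+\boldsymbol U^{\mathsf H}\boldsymbol z_t .$$
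Conditionally on the channels of $\mathcal A$, the projected channels and noise have exactly the $N_r$-antenna law of Section II. They are independent of the gradients and the coding randomness. Since the devices are blind, they are also independent of the codewords.

For each $k\in\mathcal A$, the ES draws a fresh gradient $\tilde{\boldsymbol g}_k$, fresh private randomness, and a fresh $N_r$-antenna channel. It runs encoder $k$ with the actual $\Omega$ and adds the resulting signal to the projected output. The gradients, channels, outputs, and $\Omega$ of this emulated system have the same joint law as in the original system. Applying the original decoder and subtracting $\sum_{k\in\mathcal A}\tilde{\boldsymbol g}_k$ gives the required estimate.

For $m=1$, the ES also estimates $\boldsymbol S$ from its first $N_r$ antennas. The difference of the two estimates equals $\boldsymbol g_k$ in every coordinate where both are correct. A union bound finishes the proof. ∎

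We use the proposition together with the following standard facts.

**Lemma 1.** *(a) The increment $C(m+1)-C(m)$ is nonincreasing in $m$ and at most $\ln(1+KP)$. For $m<K$, it is at least $\ln(1+(K-m-1)P)$.*

*(b) For any code received on $m$ antennas, the observation $\mathcal Y$, consisting of the outputs, the channels, and $\Omega$, satisfies $I(\boldsymbol g_1,\dots,\boldsymbol g_K;\mathcal Y)\le nC(m)$.*

*Proof.* (a) Appending a row $\boldsymbol r$ to $\boldsymbol H$ gives the increment
$$\mathbb E\ln\big(1+P\boldsymbol r(\boldsymbol I+P\boldsymbol H^{\mathsf H}\boldsymbol H)^{-1}\boldsymbol r^{\mathsf H}\big).$$
The inverse matrix decreases as rows are appended and is at most $\boldsymbol I$. With Jensen's inequality, this proves the first two claims. The inverse is also at least the projector onto $\ker\boldsymbol H$. The increment is therefore at least $\mathbb E\ln(1+P\Gamma)$, where $\Gamma$ is a gamma variable of shape $K-m$. For $K-m\ge2$, use the convexity of $x\mapsto\ln(1+P/x)$ and $\mathbb E[1/\Gamma]=1/(K-m-1)$. The case $K-m=1$ is trivial.

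(b) Given $\Omega$, the inputs are independent across devices and of the channel. Their covariance at time $t$ is at most $\boldsymbol P_t(\Omega)=\operatorname{diag}(\mathbb E[|x_{k,t}|^2\mid\Omega])$. The Gaussian maximum-entropy bound limits the mutual information to $\sum_t\mathbb E\ln\det(\boldsymbol I+\boldsymbol H\boldsymbol P_t(\Omega)\boldsymbol H^{\mathsf H})$. By concavity and the power constraints, this is at most $nC(m)$. ∎

### B. Proof of Proposition 2

We fix $M$ and let $s\to\infty$. Constants in $O(\cdot)$ may depend on $M$, while $c_1,c_2,\dots$ are positive absolute constants.

Given $(u,v)$, a *competitor* is a pair $(\alpha,\alpha')\ne(0,0)$ with $u+\alpha\in\mathcal B$ and $v+\alpha'\in\mathcal B$. There are finitely many. Let $\Lambda$ be the likelihood of a competitor divided by that of $(u,v)$. Let $\Delta$ be the squared distance between their noiseless outputs in (3). By Bayes' rule,
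$$E_{\rm res}=\mathbb E\ln\Big(1+\sum_{\alpha+\alpha'=0}\Lambda\Big),\qquad E_{\rm sum}\le\mathbb E\ln\Big(1+\sum_{\alpha+\alpha'\ne0}\Lambda\Big). \tag{7}$$
Given the symbols and the channel, $\ln\Lambda\sim\mathcal N(-\Delta,2\Delta)$. Since $\ln(1+x)\le\sqrt x$,
$$\psi(\Delta):=\mathbb E_{\boldsymbol z}\ln(1+\Lambda)\le\mathbb E_{\boldsymbol z}\sqrt\Lambda=e^{-\Delta/4}. \tag{8}$$
Thus $\omega=\int_{\mathbb R_+^3}\psi(t_1+t_2+t_3)\,d\boldsymbol t$ is a finite positive absolute constant.

Call a competitor *irrational* if $\alpha$ and $\alpha'$ are linearly independent over $\mathbb Q$. Otherwise it is uniquely of the form $(a\kappa,b\kappa)$, where $a,b$ are coprime integers with $a\ge1$ or $(a,b)=(0,1)$. Bézout's identity gives $\kappa\in\mathbb Z[\zeta]\setminus\{0\}$. We call $(a,b)$ the *type*. The sum is preserved exactly for type $(1,-1)$.

For $\kappa=\sum_{i=0}^9\kappa_i\zeta^i$, put
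$$e_1(\kappa)=\|f_1(\kappa)\|^2,\qquad e_2(\kappa)=\|f_2(\kappa)\|^2,\qquad e_3(\kappa)=|\kappa^{(0)}|^2,$$
$$\pi(\kappa)=\Pr(u+\kappa\in\mathcal B)=\prod_{i=0}^9\Big(1-\frac{|\kappa_i|}M\Big)_+,\qquad W=\sum_{\kappa\ne0}\frac{\pi(\kappa)^2}{e_1(\kappa)e_2(\kappa)e_3(\kappa)} .$$
The next three lemmas are proved in Appendices C, D, and E.

**Lemma 2.** *Fix $(u,v)$. An irrational competitor has $\mathbb E\psi(\Delta)=O(s^{-4})$. For a competitor $(a\kappa,b\kappa)$, there is $\eta\in[0.97,1.03]$ such that*
$$\lim_{s\to\infty}s^3\,\mathbb E\psi(\Delta)=\frac{\omega}{\eta\,(a^2+b^2)^3\,e_1(\kappa)e_2(\kappa)e_3(\kappa)} .$$

**Lemma 3.** *Fix $(u,v)$ and one of the types $(1,0)$, $(0,1)$, $(1,1)$. Summing over all competitors of this type, $\mathbb E\ln(1+\sum\Lambda)\le c_1Js^{-3}$.*

**Lemma 4.** *For all large even $M$, $W\ge c_2J\ln J$.*

*Lower bound on $E_{\rm res}$.* Write $\chi(w)=e^{w^{(0)}/100}$. For the competitor $(\kappa,-\kappa)$, the output difference in block 3 is
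$$100\sqrt s\,(\chi(\kappa)-1)\big(h_{1,3}\chi(u)-h_{2,3}\chi(v-\kappa)\big).$$
The map $\chi$ is injective on $\mathcal B$. Hence distinct $\kappa$ and $\kappa'$ give linearly independent forms in $(h_{1,3},h_{2,3})$. For some $\delta>0$ independent of $s$, it follows that
$$\Delta_\kappa+\Delta_{\kappa'}\ge\delta s\big(|h_{1,1}-h_{2,1}|^2+|h_{1,2}-h_{2,2}|^2+|h_{1,3}|^2+|h_{2,3}|^2\big).$$
The four terms are independent exponential variables. By (8),
$$\mathbb E\min\{\psi(\Delta_\kappa),\psi(\Delta_{\kappa'})\}\le\mathbb E e^{-(\Delta_\kappa+\Delta_{\kappa'})/8}=O(s^{-4}).$$

Given the symbols and the channel, the noise average of the first logarithm in (7) is at least $\max_\kappa\psi(\Delta_\kappa)$. Nonnegative numbers satisfy $\max_i x_i\ge\sum_ix_i-\sum_{i<j}\min\{x_i,x_j\}$. The pair $(\kappa,-\kappa)$ is a competitor with probability $\pi(\kappa)^2$. Averaging over $(u,v)$ and applying Lemma 2 therefore gives
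$$\liminf_{s\to\infty}s^3E_{\rm res}\ge\frac{\omega W}{8\cdot1.03}\ge0.12\,\omega W. \tag{9}$$

*Upper bound on $E_{\rm sum}$.* Split the second logarithm in (7) using $\ln(1+x+y)\le\ln(1+x)+\ln(1+y)$. Keep each of the three families of Lemma 3 together, and treat every other competitor individually.

The irrational competitors contribute $O(s^{-4})$. Each remaining type has $ab\ne0$ and $a\ne|b|$. For such a type, $(a\kappa,b\kappa)$ is a competitor with probability $\pi(a\kappa)\pi(b\kappa)\le\pi(\kappa)^2$. The sum of $(a^2+b^2)^{-3}$ over these types is at most
$$4\sum_{a>b\ge1}(a^2+b^2)^{-3}\le4\Big(5^{-3}+\sum_{a\ge3}a^{-5}\Big)<4(0.008+0.006)=0.056 .$$
Since $0.056/0.97<0.06$, Lemmas 2 and 3 give
$$\limsup_{s\to\infty}s^3E_{\rm sum}\le0.06\,\omega W+3c_1J. \tag{10}$$

By Lemma 4, we can fix $M$ with $0.06\,\omega W>3c_1J$. Then (9) and (10) give $E_{\rm res}>E_{\rm sum}$ for all large $s$. ∎

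### C. Proof of Lemma 2

Consider an irrational competitor. If $f_1(\alpha)$ and $f_1(\alpha')$ were linearly dependent over $\mathbb C$, then $\sigma(\alpha/\alpha')=\sigma^2(\alpha/\alpha')$. This would make $\alpha/\alpha'$ fixed by $\sigma$, and hence rational. The same argument applies to $f_2$. Since $f_1$ and $f_2$ are additive,
$$\Delta\ge\delta s\sum_{k,i\in\{1,2\}}|h_{k,i}|^2$$
for some $\delta>0$ independent of $s$. By (8), $\mathbb E\psi(\Delta)\le(1+\delta s/4)^{-4}$.

On the unit disc, the derivative of $z\mapsto100e^{z/100}$ differs from $1$ by less than $0.011$. Therefore
$$0.97\,e_3(w-w')\le|f_3(w)-f_3(w')|^2\le1.03\,e_3(w-w'),\qquad w,w'\in\mathcal B-\mathcal B. \tag{11}$$
For a competitor $(a\kappa,b\kappa)$, it follows that $\Delta$ is a sum of three independent exponential variables with means
$$s(a^2+b^2)e_1(\kappa),\qquad s(a^2+b^2)e_2(\kappa),\qquad \eta s(a^2+b^2)e_3(\kappa),$$
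where $\eta\in[0.97,1.03]$ does not depend on $s$. Integrating $\psi$ against their joint density and applying monotone convergence proves the limit. ∎

### D. Proof of Lemma 3

Here $a,b\in\{0,1\}$. We use the identity
$$f_3(w+\kappa)-f_3(w)=\chi(w)\big(f_3(\kappa)-f_3(0)\big).$$
Define $G_i=ah_{1,i}+bh_{2,i}$ for $i=1,2$, and $G_3=a\chi(u)h_{1,3}+b\chi(v)h_{2,3}$. These coefficients do not depend on $\kappa$. Put $t_i=0.97s|G_i|^2/4$. By (11),
$$\Delta/4\ge t_1e_1(\kappa)+t_2e_2(\kappa)+t_3e_3(\kappa).$$
The $t_i$ are independent exponential variables with means at least $s/5$, so their joint density is at most $125s^{-3}$.

Next, $\ln(1+\sum\Lambda)\le2\ln(1+\sum\sqrt\Lambda)$. Jensen's inequality over the noise and (8) give
$$\mathbb E\ln\Big(1+\sum\Lambda\Big)\le\frac{250}{s^3}\int_{\mathbb R_+^3}\ln(1+\Theta(\boldsymbol t))\,d\boldsymbol t,\qquad\Theta(\boldsymbol t)=\sum_{0\ne\kappa\in\mathcal B-\mathcal B}e^{-\sum_it_ie_i(\kappa)}. \tag{12}$$

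For $t_3>0$, set
$$F(\kappa)=(1+t_1)e_1(\kappa)+(1+t_2)e_2(\kappa)+t_3e_3(\kappa),\qquad\mu=\frac{(1+t_1)^2(1+t_2)^2t_3}{10^{10}J}.$$
For $\kappa\ne0$, $F(\kappa)$ is a sum of five nonnegative terms whose product is at least $\mu$, by (2). Hence $F(\kappa)\ge\mu^{1/5}$.

The function $\sqrt F$ is a Euclidean norm of $(\kappa^{(0)},\dots,\kappa^{(4)})\in\mathbb C^5\cong\mathbb R^{10}$. In this norm, the points of $\mathbb Z[\zeta]$ are at least $\mu^{1/10}$ apart. The number of nonzero $\kappa$ with $F(\kappa)\le x$ is thus zero if $x^5<\mu$. Otherwise, comparing volumes bounds it by
$$\big(1+2\sqrt x\,\mu^{-1/10}\big)^{10}\le3^{10}x^5/\mu\le3^{10}x^{10}/\mu^2 .$$

Since $e_1,e_2\le2$ on $\mathcal B-\mathcal B$,
$$\Theta(\boldsymbol t)\le e^4\sum_{\kappa\ne0}e^{-F(\kappa)}\le e^4\int_0^\infty e^{-x}\,\frac{3^{10}x^{10}}{\mu^2}\,dx=\frac{c_3}{\mu^2}.$$
Changing the variable $t_3$ to $\mu$ bounds the integral in (12) by
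$$10^{10}J\,\Big(\int_0^\infty\frac{dt}{(1+t)^2}\Big)^2\int_0^\infty\ln\Big(1+\frac{c_3}{\mu^2}\Big)d\mu .$$
Both integrals are finite absolute constants. ∎

### E. Proof of Lemma 4

Let $\mathcal B'\subset\mathcal B$ consist of the elements with all coefficients below $M/2$, and let $J'=|\mathcal B'|=2^{-10}J$. On $\mathcal B'-\mathcal B'$, we have $\pi\ge2^{-10}$ and $e_1e_2\le4$. Let $\nu(x)$ count the nonzero $\kappa\in\mathcal B'-\mathcal B'$ with $e_3(\kappa)\le x$.

For $0<x\le1$, the square $[-1,1]^2$ can be cut into at most $16/x$ cells of diameter at most $\sqrt x$. One cell contains at least $J'x/16$ of the points $w^{(0)}$, $w\in\mathcal B'$. Subtracting one of these points from the others gives $\nu(x)\ge J'x/16-1$. This is at least $J'x/32$ when $x\ge32/J'$. Therefore
$$W\ge2^{-22}\int_0^\infty\frac{\nu(x)}{x^2}\,dx\ge2^{-22}\,\frac{J'}{32}\ln\frac{J'}{32},$$
which proves the lemma. ∎

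### F. Proof of Theorem 1

The first inequality in (4) is achieved by decoding all gradients. The last follows from Lemma 1(a) and $C(0)=0$.

For (5), give the ES $N_r+1$ antennas. By Proposition 1, it estimates the $Kd$ gradient coordinates with average error probability at most $2\epsilon\le1/2$. Fano's inequality for each coordinate, followed by concavity, gives
$$H(\boldsymbol g_1,\dots,\boldsymbol g_K\mid\mathcal Y)\le Kd\,\big[h_2(2\epsilon)+2\epsilon\ln q\big].$$
The gradients have joint entropy $Kd\ln q$, so Lemma 1(b) yields (5). Letting $\epsilon\to0$ proves the middle inequality in (4). ∎

### G. Proof of Theorem 2

Fix $M$ and $s$ from Proposition 2, and set $\gamma=E_{\rm res}-E_{\rm sum}>0$. Note that $E_{\rm sum}<E_{\rm res}\le\ln J$. Let $\mathcal E=\max_{u\in\mathcal B}s\sum_i\|f_i(u)\|^2$. The numbers $J$, $\gamma$, and $\mathcal E$ are now absolute constants.

Assume $q\ge M$, and choose a prime $p\in[2q,4q]$. Reducing coefficients modulo $p$ embeds $\mathcal B+\mathcal B$ in $\mathbb F_p^{10}$.

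A *frame* consists of three fading blocks. It holds $j=\lfloor T/2\rfloor$ copies of (3) in disjoint channel uses. With independent symbols, the copies are independent given the channel, so their equivocations add. A *phase* consists of $\ell$ frames and holds $L=j\ell$ copies. We let $\ell\to\infty$, and afterwards let a slack parameter $\delta>0$ tend to zero.

*Step 1: an inner code for one pair.* Put
$$r=\Big\lfloor\frac{L(\ln J-E_{\rm sum}-3\delta)}{\ln p}\Big\rfloor,\qquad r'=\Big\lceil\frac{L(E_{\rm sum}+\delta)}{\ln p}\Big\rceil .$$
The shared randomness supplies independent uniform linear maps $A:\mathbb F_p^{10L}\to\mathbb F_p^r$ and $G:\mathbb F_p^{10L}\to\mathbb F_p^{r'}$. It also supplies independent uniform vectors $\boldsymbol a_i\in\mathbb F_p^r$ and $\boldsymbol b_i\in\mathbb F_p^{r'}$ for $i=1,2$.

Member $i$ of the pair holds $\boldsymbol w_i\in\{0,\dots,q-1\}^r$. It modulates a sequence $\boldsymbol u_i$ drawn uniformly from
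$$\{\boldsymbol u\in\mathcal B^L:\ A\boldsymbol u=\boldsymbol w_i+\boldsymbol a_i,\ G\boldsymbol u=\boldsymbol b_i\}.$$
If this set is empty, it uses any element of $\mathcal B^L$.

For $\boldsymbol u$ uniform on $\mathcal B^L$, the leftover hash lemma [22] states that $(A,G,A\boldsymbol u,G\boldsymbol u)$ is within $\frac12(p^{r+r'}/J^L)^{1/2}$ of uniform in total variation. This bound tends to zero. At a cost of $o(1)$ in error probability, we may therefore use an *ideal law*. Under it, $\boldsymbol u_1$ and $\boldsymbol u_2$ are independent and uniform on $\mathcal B^L$, independently of $A$, $G$, and the gradients. The two displayed equations then define $\boldsymbol a_i$ and $\boldsymbol b_i$.

Given the outputs (3) and the channel, the ES lists all values of $\boldsymbol u_1+\boldsymbol u_2$ with conditional probability at least $e^{-L(E_{\rm sum}+\delta/2)}$ under the ideal law. By the law of large numbers over frames, the list contains the true value with probability tending to one.

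The ES selects the entry whose image under $G$ is $\boldsymbol b_1+\boldsymbol b_2$. Some wrong entry passes this test with probability at most $e^{L(E_{\rm sum}+\delta/2)}p^{-r'}\to0$. Applying $A$ and subtracting $\boldsymbol a_1+\boldsymbol a_2$ gives $\boldsymbol w_1+\boldsymbol w_2$ modulo $p$. Since $p\ge2q$, this determines the integer sum.

*Step 2: an outer code for all devices.* Every device superimposes a codeword from an independent random $\mathcal{CN}(0,P')$ codebook, where $P'=P-\mathcal E/K$. Let $\boldsymbol\xi$ denote all outer inputs of a frame, and $\boldsymbol u$ all its inner symbols.

Under the ideal law, the frames form a memoryless MAC with inputs $\boldsymbol\xi$. Random coding with successive decoding achieves any rates below $I(\boldsymbol\xi_k;\boldsymbol y\mid\boldsymbol\xi_1,\dots,\boldsymbol\xi_{k-1},\boldsymbol h)$ per frame [23, Ch. 4]. These quantities add up to
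$$\begin{aligned}I_{\rm out}=I(\boldsymbol\xi;\boldsymbol y\mid\boldsymbol h)&=I(\boldsymbol\xi,\boldsymbol u;\boldsymbol y\mid\boldsymbol h)-I(\boldsymbol u;\boldsymbol y\mid\boldsymbol\xi,\boldsymbol h)\\&\ge I(\boldsymbol\xi;\boldsymbol y\mid\boldsymbol u,\boldsymbol h)-I(\boldsymbol u;\boldsymbol y\mid\boldsymbol\xi,\boldsymbol h)\\&=3T\,C(1;P')-j\,(2\ln J-E_{\rm sum}-E_{\rm res}).\end{aligned} \tag{13}$$
The ES decodes and subtracts the outer codewords, and then runs Step 1.

*Step 3: assembling the sum.* Use $K$ phases and shift the roles of the devices cyclically. In phase $k$, the inner pair is $(k,k+1)$, with indices modulo $K$.

Each device belongs to the inner pair in two phases. Its average inner power is at most $2j\mathcal E/(3TK)\le\mathcal E/K$. The outer codebooks are centered and independent of the inner layer, so the power constraint holds.

Over the $K$ phases, each device takes every outer role once. It can thus deliver $d_0=\lfloor\ell(I_{\rm out}-\delta)/\ln q\rfloor$ coordinates individually. Set $d=d_0+2r$.

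Lemma 1(a) gives $C(1;P')\ge\ln(1+KP'/2)$, which exceeds $\ln J$ once $\rho_0$ is large. Then (13) gives $I_{\rm out}\ge4j\ln J$, and so $d\ge3r$ for small $\delta$ and large $\ell$. Choose three disjoint sets of $r$ coordinates. Assign one to each phase so that cyclically adjacent phases receive different sets.

In each phase, the pair adds its assigned coordinates through the inner code. Every device sends its remaining $d_0$ coordinates through the outer code. For each coordinate, the devices are now partitioned into pairs with known sums and single devices with known values. Hence the ES recovers $\boldsymbol S$.

*Step 4: the rate.* The code has length $n=3T\ell K$. Taking the limits in $\ell$ and $\delta$, and using (13) and $p\le4q$, we obtain
$$\begin{aligned}KR_q(1)&\ge\frac1{3T}\Big[I_{\rm out}+2j(\ln J-E_{\rm sum})\frac{\ln q}{\ln p}\Big]\\&\ge C(1;P')+\frac j{3T}\Big[\gamma-\frac{2\ln J\,\ln4}{\ln q}\Big].\end{aligned}$$
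Choose $q_0\ge M$ so that the last bracket is at least $\gamma/2$. For $T\ge2$, we have $j/(3T)\ge1/9$. Finally, for large enough $\rho_0$,
$$C(1;P)-C(1;P')\le\ln\frac P{P'}=-\ln\Big(1-\frac{\mathcal E}{KP}\Big)\le\frac\gamma{36}.$$
The theorem follows with $c=\gamma/36$. ∎

### H. Proof of Theorem 3

Let $\mathcal Y$ be the observation on $N_r+m$ antennas, and put $\boldsymbol e_k=\boldsymbol g_k-\mathbb E[\boldsymbol g_k\mid\mathcal Y]$. The conditional mean is at least as accurate as the estimate of Proposition 1. Hence
$$\mathbb E\Big\|\sum_{k\notin\mathcal A}\boldsymbol e_k\Big\|^2\le DKd\qquad\text{whenever }|\mathcal A|=m .$$

For a uniformly random $\mathcal A$, a given index lies outside $\mathcal A$ with probability $p_1=(K-m)/K$. Two given indices do so with probability $p_2=p_1(K-m-1)/(K-1)$. Averaging gives
$$DKd\ge(p_1-p_2)\sum_k\mathbb E\|\boldsymbol e_k\|^2+p_2\,\mathbb E\Big\|\sum_k\boldsymbol e_k\Big\|^2\ge\frac{m(K-m)}{K(K-1)}\sum_k\mathbb E\|\boldsymbol e_k\|^2 .$$
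By the Gaussian rate-distortion bound and Lemma 1(b), the last sum is at least $Kd\exp(-2nC(N_r+m)/(Kd))$. This proves (6).

If $K\ge2(1+\lambda)$, take $m=\lfloor K/(2(1+\lambda))\rfloor$. Then $K/(4(1+\lambda))\le m\le K/2$, so the prefactor in (6) is at least $1/(8(1+\lambda))$. By Lemma 1(a), the exponential is at least $D_{\rm sep}e^{-2\lambda m/K}\ge D_{\rm sep}/e$. The claim follows from $8e<22$. ∎

### I. Proof of Proposition 3

Put $p=N_r/K$ and $\bar{\boldsymbol g}_k=\boldsymbol g_k/\|\boldsymbol g_k\|$. Let $\boldsymbol a_t$, $t\in[n]$, be shared i.i.d. $\mathcal N(\boldsymbol 0,\boldsymbol I_d)$ vectors. Device $k$ sends $\sqrt{P/p}$ if $\langle\boldsymbol a_t,\bar{\boldsymbol g}_k\rangle>\theta$, and zero otherwise. Its average power is $P$.

Let $\nu_t$ be the number of active devices. The ES forms
$$V_t=\frac pP\Big(\frac{\|\boldsymbol y_t\|^2}{N_r}-1\Big)-N_r,\qquad\hat{\boldsymbol S}=\frac{\sqrt d}{n\phi(\theta)}\sum_{t=1}^n V_t\boldsymbol a_t .$$
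Given the gradients and $\boldsymbol a_t$, the variable $V_t$ has mean $\nu_t-N_r$. Its variance is $(p/P+\nu_t)^2/N_r\le(N_r+\nu_t)^2/N_r$.

Given only the gradients, the vectors $V_t\boldsymbol a_t$ are i.i.d. with mean $\phi(\theta)\sum_k\bar{\boldsymbol g}_k$. The vectors $\sqrt d\,\bar{\boldsymbol g}_k-\boldsymbol g_k$ are independent and centered, with second moment at most $\mathbb E(d-\|\boldsymbol g_k\|^2)^2/d=2$. Therefore
$$DKd\le2K+\frac d{n\phi(\theta)^2}\,\mathbb E\big[V_1^2\|\boldsymbol a_1\|^2\big].$$

As $d\to\infty$, $\|\boldsymbol a_1\|^2/d\to1$ in mean. The directions $\bar{\boldsymbol g}_k$ become orthogonal in probability, so $\nu_1$ converges in law to a binomial variable with parameters $K$ and $p$. Since $\nu_1\le K$,
$$\limsup_{d\to\infty}\frac1d\,\mathbb E\big[V_1^2\|\boldsymbol a_1\|^2\big]\le N_r+\frac{4N_r^2+N_r}{N_r}\le6N_r .$$
The proposition follows from $\phi(\theta)\ge\theta Q(\theta)=\theta N_r/K$. ∎
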